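\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\L}{\mathscr{L}}

\title{A short proof of acceleration under multiplicative gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Siegel and Wojtowytsch proved that their momentum method AGNES attains Nesterov's rates on smooth convex and strongly convex functions when the gradient noise is bounded by any fixed multiple of the gradient. We deduce both guarantees from one estimate for a single step, obtained by adding three elementary inequalities. The estimate retains the gap between the objective and its tangent plane at the minimizer. This gap absorbs the excess noise in the convex case and produces the contraction in the strongly convex case. The argument also removes a hypothesis: at every noise level, the classical momentum $n/(n+3)$ can be combined with the full step size.
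\end{abstract}

\section{Introduction}

When a model can fit its training data exactly, the error in a minibatch gradient vanishes at the global minimizers. A common model for this is \emph{multiplicative noise}, where the variance of the gradient estimate is at most $\sigma^2\|\nabla f\|^2$. For large $\sigma$, the method of \citet{nesterov83} (NAG) can lose its advantage over gradient descent. The main result of \citet[Theorems 3 and 4]{gsw} is that one additional step size parameter restores acceleration for every $\sigma$. They call the resulting scheme AGNES.

Their proof treats the convex and the strongly convex case separately. In each, a Lyapunov sequence with undetermined coefficients leads to a system of scalar constraints. The convex system is the harder one. It is solved through the sign analysis of a polynomial, and it requires a friction parameter which, for $\sigma>0$, diverges as the step size approaches $1/(L(1+\sigma^2))$. We show that these computations can be avoided.

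\begin{enumerate}
\item We prove one estimate for a single step of AGNES (Lemma \ref{lemma step}). Each of the two guarantees follows from it in a few lines, with the same or a better constant.

\item We trace the difficulty of the convex case to one surplus noise term and cancel it by cocoercivity at the minimizer. The polynomial analysis is replaced by the observation that the step size $\eta$ satisfies $\eta\sigma^2\leq 1/L$.

\item As a result, the condition which couples the friction to the step size and the noise level disappears from the theorem.
\end{enumerate}

\section{Literature Review}

\paragraph{Lyapunov proofs of acceleration.}
Sequences which add a weighted function value to a squared distance go back to \citet{nesterov83}; see also \citet{beck} and \citet{su}. Compact proofs in this style are given by \citet{bansal}, \citet{taylor} and \citet{liu25}. Up to normalization, our two Lyapunov sequences are those of \citet{gsw}. What changes is the proof that they decrease.

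\paragraph{Momentum with multiplicative noise.}
\citet{vaswani} obtained accelerated rates in this noise model for a scheme of \citet{nesterov12}. We borrow from these two works the use of convexity of the squared norm in the strongly convex case. AGNES is a reparametrization of the MaSS method of \citet{liubelkin}, and its strongly convex analysis was extended to certain non-convex functions by \citet{gw}.

The closest later analyses are those of \citet{hermant} and \citet{yu}. For convex functions, they study other schemes, whose coefficients are scheduled so that the gradient step alone compensates for the noise. This cancellation fails for AGNES (see Section \ref{section geometry}). For strongly convex functions, they expand the increment of a squared distance and estimate the resulting cross terms. In the proof below, inner products between iterates never appear.

\paragraph{Cocoercivity.}
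The sharpened convexity inequality we use is classical \citep[Theorem 2.1.5]{nesterov04}. It underlies the optimized gradient method of \citet{kim}, and \citet{allenzhu} and \citet{valls} apply it between pairs of iterates to control variance. To our knowledge, its use at the minimizer to cancel the surplus noise of AGNES is new, as is the parameter range in Theorem \ref{theorem convex}.

\section{Algorithm and Convergence Guarantees}

\subsection{Assumptions}\label{section assumptions}

We work throughout in the setting of \citet{gsw}.
\begin{enumerate}
\item The function $f:\R^m\to\R$ is convex, has an $L$-Lipschitz gradient, and attains its minimum at a point $x^*$.
\item The gradient estimator $g:\R^m\times\Omega\to\R^m$ is measurable, where $\Omega$ is a probability space, and for every $x$
\[
\E_\omega[g(x,\omega)]=\nabla f(x),\qquad \E_\omega\big[\|g(x,\omega)-\nabla f(x)\|^2\big]\leq\sigma^2\|\nabla f(x)\|^2.
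\]
\item The starting point $x_0$ may be random, with $\E\|x_0\|^2<\infty$. The samples $\omega_0,\omega_1,\dots$ are drawn from $\Omega$ independently of one another and of $x_0$.
\end{enumerate}
We abbreviate $\kappa:=1+\sigma^2$, so that $\E_\omega\|g(x,\omega)\|^2\leq\kappa\|\nabla f(x)\|^2$.

\subsection{The AGNES Scheme}

Starting from $v_0=0$ and writing $g_n=g(x_n',\omega_n)$, AGNES computes
\begin{equation}\label{eq agnes}
x_n'=x_n+\alpha v_n,\qquad x_{n+1}=x_n'-\eta g_n,\qquad v_{n+1}=\rho_n(v_n-g_n).
\end{equation}
The choice $\alpha=\eta$ gives NAG.

\begin{theorem}[AGNES, convex case]\label{theorem convex}
Under the assumptions of Section \ref{section assumptions}, let
\[
0<\eta\leq\frac1{L\kappa},\qquad 0<\alpha\leq\frac\eta\kappa,\qquad \rho_n=\frac n{n+1+a}\quad\text{with }a\geq2.
\]
Then for all $n\geq1$,
\[
\E\big[f(x_n)-f(x^*)\big]\leq\frac{a^2\,\E\|x_0-x^*\|^2}{2n(n\alpha+a\eta)}\leq\frac{a^2\,\E\|x_0-x^*\|^2}{2\alpha n^2}.
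\]
\end{theorem}

The proof is in Appendix \ref{appendix convex}. Theorem 3 of \citet{gsw} is the second bound under the further restrictions
\[
\alpha=\frac\eta\kappa,\qquad \eta<\frac1{L\kappa},\qquad a\geq\frac{2(1-\eta L)}{1-\eta L\kappa}.
\]
The last threshold is at least $2$, so their theorem is a special case. We may now also take $\eta=1/(L\kappa)$, $\alpha=\eta/\kappa$ and $\rho_n=n/(n+3)$, which gives the bound $2L(1+\sigma^2)^2\,\E\|x_0-x^*\|^2/n^2$.

\begin{theorem}[AGNES, strongly convex case]\label{theorem strongly}
Under the assumptions of Section \ref{section assumptions}, let $f$ be $\mu$-strongly convex with $\mu>0$, and let
\[
0<\eta\leq\frac1{L\kappa},\qquad 0<\psi\leq\sqrt{\frac\eta\kappa},\qquad\theta=\sqrt\mu\,\psi,\qquad \rho_n=\frac{1-\theta}{1+\theta},\qquad (1-\theta)\alpha+\theta\eta=\psi^2.
\]
Then for all $n\geq0$,
\[
\E\big[f(x_n)-f(x^*)\big]\leq(1-\theta)^n\,\E\Big[f(x_0)-f(x^*)+\frac\mu2\|x_0-x^*\|^2\Big]\leq2(1-\theta)^n\,\E\big[f(x_0)-f(x^*)\big].
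\]
\end{theorem}

The proof is in Appendix \ref{appendix strongly}. This is Theorem 4 of \citet{gsw} in the general form stated in their Appendix F.2. The largest admissible $\psi$ gives
\begin{equation}\label{eq alpha}
\theta=\sqrt{\frac{\mu\eta}{1+\sigma^2}},\qquad \alpha=\frac{1-\sqrt{\mu\kappa\eta}}{1-\sqrt{\mu\kappa\eta}+\sigma^2}\,\eta.
\end{equation}

\begin{remark}[The formula for $\alpha$]
The main text of \citet{gsw} has $\sqrt{\mu/L}$ in place of $\sqrt{\mu\kappa\eta}$ in \eqref{eq alpha}. The two agree when $\eta=1/(L\kappa)$. For smaller $\eta$, the $L$ in that formula must be read as the larger Lipschitz constant $1/(\kappa\eta)$, in agreement with their appendix and with \citet[Theorem 15]{gw}. The literal reading fails for $f(x)=x^2/2$, $g=f'$, $\mu=L=\sigma=1$ and $\eta=1/50$. It gives $\alpha=0$ and hence $f(x_n)=0.98^{2n}f(x_0)$, whereas $1-\theta=0.9$.
\end{remark}

\subsection{Geometric Interpretation}\label{section geometry}

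The tangent plane of $f$ at $y$ passes below the graph at $x^*$ by the amount
\[
D(y):=f(x^*)-f(y)-\nabla f(y)\cdot(x^*-y).
\]
Convexity only says that $D\geq0$. Strong convexity makes $D(y)$ large when $y$ is far from $x^*$. Smoothness makes it large when the plane is steep, because the plane must stay below the paraboloid $f(x^*)+\frac L2\|\cdot-x^*\|^2$. Multiplicative noise can be large only where the plane is steep, so $D$ is well suited to pay for it.

Concretely, take $\alpha=\eta/\kappa$ in Theorem \ref{theorem convex}. In units of a common multiple of $\|\nabla f(x_n')\|^2$, the second moment of $g_n$ raises the Lyapunov sequence by at most $\kappa(n\alpha+a\eta)$, and the gradient step lowers it by at least $(n+a)\eta$. A surplus of $a\eta\sigma^2$ is left in every step. \citet{gsw} offset it by increasing the friction $a$, which is the source of their parameter condition. In the same units, however, $D$ already contributes at least $a/L\geq a\eta\sigma^2$.

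\appendix
\part*{Appendix}

\section{Background and the one-step estimate}

The only facts about $f$ which we take for granted are the first order conditions
\begin{equation}\label{eq first order}
\frac\mu2\|z-y\|^2\leq f(z)-f(y)-\nabla f(y)\cdot(z-y)\leq\frac L2\|z-y\|^2,
\end{equation}
with $\mu=0$ in the convex case. After a translation we may assume that $x^*=0$ and $f(x^*)=0$. Then $f\geq0$ and $D(y)=\nabla f(y)\cdot y-f(y)$, and we have
\begin{equation}\label{eq gap}
D(y)\geq\frac1{2L}\|\nabla f(y)\|^2,\qquad D(y)\geq\frac\mu2\|y\|^2.
\end{equation}
For the first bound, \eqref{eq first order} gives $\nabla f(y)\cdot z-D(y)\leq f(z)\leq\frac L2\|z\|^2$, and we put $z=\nabla f(y)/L$. The second bound is \eqref{eq first order} with $z=0$.

Let $\E_n$ denote expectation conditional on $x_0,\omega_0,\dots,\omega_{n-1}$. By independence, this is integration over $\omega_n$ with $x_n$ and $x_n'$ held fixed. For a constant $a>0$, we write
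\[
w_n(b):=b(x_n'-x_n)+ax_n'.
\]

\begin{lemma}[One step of AGNES]\label{lemma step}
Let $0<\eta\leq1/(L\kappa)$. Suppose that $\rho_n=b/(a+b')$ for some $b,b'\geq0$, and that $s:=b\alpha+a\eta\geq0$. Then
\[
\E_n\Big[s(a+b)f(x_{n+1})+\frac12\|w_{n+1}(b')\|^2\Big]\leq sb\,f(x_n)+\frac12\|w_n(b)\|^2+sR_n,
\]
where
\[
R_n:=\frac{\kappa s-(a+b)\eta}2\,\|\nabla f(x_n')\|^2-aD(x_n').
\]
\end{lemma}

\begin{proof}
Multiplying the velocity update in \eqref{eq agnes} by $\alpha$ gives $x_{n+1}'-x_{n+1}=\rho_n(x_n'-x_n-\alpha g_n)$. Hence
\begin{align*}
w_{n+1}(b')&=(a+b')(x_{n+1}'-x_{n+1})+ax_{n+1}\\
&=b(x_n'-x_n-\alpha g_n)+a(x_n'-\eta g_n)=w_n(b)-sg_n.
\end{align*}
Write $G=\nabla f(x_n')$, so that $\E_n[g_n]=G$ and $\E_n\|g_n\|^2\leq\kappa\|G\|^2$. Then
\begin{align}
\E_n\Big[\frac12\|w_{n+1}(b')\|^2\Big]&\leq\frac12\|w_n(b)\|^2-s\,G\cdot w_n(b)+\frac{\kappa s^2}2\|G\|^2,\label{eq square}\\
\E_n\big[f(x_{n+1})\big]&\leq f(x_n')-\eta\|G\|^2+\frac{L\kappa\eta^2}2\|G\|^2\leq f(x_n')-\frac\eta2\|G\|^2,\label{eq descent}\\
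(a+b)f(x_n')&\leq bf(x_n)+G\cdot w_n(b)-aD(x_n').\label{eq tangent}
\end{align}
Here \eqref{eq square} comes from expanding the square, and \eqref{eq descent} from the upper bound in \eqref{eq first order}. Inequality \eqref{eq tangent} is $b$ times the convexity bound $f(x_n')\leq f(x_n)+G\cdot(x_n'-x_n)$ plus $a$ times the identity $f(x_n')=G\cdot x_n'-D(x_n')$. Add \eqref{eq square}, \eqref{eq descent} and \eqref{eq tangent} with the weights $1$, $s(a+b)$ and $s$.
\end{proof}

\section{Convergence proof: convex case}\label{appendix convex}

\begin{proof}[Proof of Theorem \ref{theorem convex}]
\textbf{Set-up.} We apply Lemma \ref{lemma step} with $b=n$ and $b'=n+1$, so that $s=s_n:=n\alpha+a\eta$. Let
\[
\L_n:=ns_nf(x_n)+\frac12\|w_n(n)\|^2\geq0.
\]

\textbf{Step 1.} The first bound in \eqref{eq gap} gives $R_n\leq0$, because
\[
\kappa s_n-(n+a)\eta=n(\kappa\alpha-\eta)+a\eta\sigma^2\leq\frac aL.
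\]

\textbf{Step 2.} Since $\alpha\leq a\eta$, we have $(n+1)\alpha\leq s_n$, and so
\[
(n+1)s_{n+1}=(n+1)s_n+(n+1)\alpha\leq(n+2)s_n\leq(n+a)s_n.
\]
As $f\geq0$, the lemma yields $\E_n[\L_{n+1}]\leq\L_n$. Therefore $ns_n\,\E[f(x_n)]\leq\E[\L_0]=\frac{a^2}2\,\E\|x_0\|^2$.
\end{proof}

\section{Convergence proof: strongly convex case}\label{appendix strongly}

\begin{proof}[Proof of Theorem \ref{theorem strongly}]
\textbf{Set-up.} Since $\theta^2\leq\mu\eta\leq\mu/L\leq1$, we may apply Lemma \ref{lemma step} with $a=\theta$, $b=1-\theta$ and $b'=1$, so that $s=\psi^2$. Let
\[
\L_n:=\psi^2f(x_n)+\frac12\|w_n(1)\|^2\geq0.
\]

\textbf{Step 1.} Since $\kappa\psi^2\leq\eta$, the second bound in \eqref{eq gap} gives
\[
sR_n\leq-\psi^2\theta D(x_n')\leq-\frac\theta2\|\theta x_n'\|^2.
\]

\textbf{Step 2.} The vector $w_n(1-\theta)$ is the convex combination $(1-\theta)\,w_n(1)+\theta\,(\theta x_n')$, so
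\[
\frac12\|w_n(1-\theta)\|^2\leq\frac{1-\theta}2\|w_n(1)\|^2+\frac\theta2\|\theta x_n'\|^2.
\]
The lemma now yields $\E_n[\L_{n+1}]\leq(1-\theta)\L_n$. Therefore $\psi^2\,\E[f(x_n)]\leq(1-\theta)^n\,\E[\L_0]$, and by \eqref{eq first order}
\[
\L_0=\psi^2\Big(f(x_0)+\frac\mu2\|x_0\|^2\Big)\leq2\psi^2f(x_0).\qedhere
\]
\end{proof}

\section{Further consequences}

The same argument gives several companion results of \citet{gsw}.

\begin{remark}[Almost sure convergence]
The bounds in both theorems are summable in $n$. Thus $\sum_nf(x_n)$ has finite expectation, and $f(x_n)\to0=f(x^*)$ almost surely. This is their Corollary 5.
\end{remark}

\begin{remark}[Shifted momentum]
Let $\eta$ and $\alpha$ be as in Theorem \ref{theorem convex}, and let $\rho_n=(n+n_0)/(n+n_0+3)$ with $n_0\geq0$. In Appendix \ref{appendix convex}, take $a=2$ and replace $n$ by $n+n_0$ in all coefficients. For $n\geq 1$ this gives
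\[
\E[f(x_n)]\leq\frac{n_0(n_0\alpha+2\eta)\,\E[f(x_0)]+2\,\E\|x_0\|^2}{\alpha(n+n_0)^2}.
\]
This is the variant in their Appendix E.2, without its noise-dependent lower bound on $n_0$.
\end{remark}

\begin{remark}[NAG]
If we omit the last inequality in \eqref{eq descent}, the term $(a+b)\eta$ in $R_n$ improves to $(a+b)\eta(2-L\kappa\eta)$. For $\alpha=\eta$ we have $s=(a+b)\eta$, so the coefficient of $\|\nabla f(x_n')\|^2$ in $R_n$ is then non-positive whenever $L\kappa\eta\leq1-\sigma^2$. Under this condition, the conclusion of Step 1 holds in both proofs, with $a=2$ and $\psi=\sqrt\eta$ respectively, and Step 2 is unchanged. We obtain the bounds $2\,\E\|x_0\|^2/(\eta n^2)$ and $2(1-\sqrt{\mu\eta})^n\,\E[f(x_0)]$ for $\E[f(x_n)]$, which are their Theorems 1 and 2.
\end{remark}

\end{document}
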